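\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\d}{\mathop{}\!\mathrm d}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\HK}{{\mathcal H_K}}
\newcommand{\Sw}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
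\DeclareMathOperator{\tr}{tr}

\title{Optimal Convexity and Vanishing Regularization for Wasserstein Gradient Flows of MMD-regularized $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infimal convolution of an $f$-divergence with a squared maximum mean discrepancy (MMD), weighted by $1/(2\lambda)$, has a Wasserstein gradient flow that can be run with particles.
Stein, Neumayer, Rux and Steidl proved that this functional is semiconvex along generalized geodesics for smooth radial kernels on $\R^d$, with a modulus of order $\sqrt d/\lambda$.
They asked whether the modulus is bounded uniformly in $\lambda$, since this would imply convergence of the flows as $\lambda\to0$.
We identify the optimal modulus and bound it independently of the dimension.
For $d\ge2$, it is finite if and only if the kernel is twice differentiable.
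It diverges as $\lambda\to0$ for every atomless target, so the question has a negative answer.
Nevertheless, we prove that the flows converge to the unregularized gradient flow for all these differentiable kernels, including the Gaussian and the inverse multiquadric.
The targets need not be log-concave.
For the Kullback--Leibler divergence, every initial measure with finite divergence and finite second moment is allowed.
For general $f$, with finite or infinite recession constant, we obtain rates for regular initial data.
Finally, we give conditions under which the particle flows are consistent.
\end{abstract}

\section{Introduction}

Many sampling and generative methods move a measure towards a target $\nu$ along the Wasserstein gradient flow of an $f$-divergence $D_f(\cdot\mid\nu)$.
For the Kullback--Leibler (KL) divergence, this flow is the Fokker--Planck equation \cite{JKO}.
It cannot be run with finitely many deterministic particles, because $D_f(\cdot\mid\nu)$ is infinite or constant on empirical measures when $\nu$ has a density.
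Extending the KALE flow of \cite{GAG}, Stein, Neumayer, Rux and Steidl \cite{SNRS} therefore studied
\begin{equation}\label{eq:F}
F_\lambda(\mu)=D^\lambda_{f,\nu}(\mu)\coloneqq\min_{\sigma\in\mathcal M_+(\R^d)}\Bigl\{D_f(\sigma\mid\nu)+\frac1{2\lambda}d_K(\mu,\sigma)^2\Bigr\},\qquad\lambda>0,
\end{equation}
where $d_K$ is the MMD of a kernel $K(x,y)=\phi(|x-y|^2)$ with completely monotone $\phi$.
Their main result \cite[Thm.~19, Cor.~21]{SNRS} states that, for $\phi\in C^2([0,\infty))$, the functional $F_\lambda$ is $(-M)$-convex along generalized geodesics with
\begin{equation}\label{eq:old}
M=\frac8\lambda\sqrt{(d+2)\phi(0)\phi''(0)},
\end{equation}
and hence has a unique gradient flow.
They observe that a modulus independent of $\lambda$ would make these flows converge to the flow of $D_f(\cdot\mid\nu)$, and leave its existence open \cite[Rem.~23]{SNRS}.

We first sharpen the convexity theorem (Theorem~\ref{thm:convex}).
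The condition $\phi'(0)>-\infty$ is sufficient for semiconvexity, and for $d\ge2$ it is necessary.
Under the hypotheses of \cite{SNRS}, the optimal modulus $M_\lambda$ satisfies
\[
\frac{-2\phi'(0)}\lambda\le M_\lambda\le\frac{\sqrt{24\phi(0)\phi''(0)}}\lambda,
\]
where the lower bound requires an infinite recession constant.
For atomless targets, $M_\lambda\to\infty$ as $\lambda\to0$ for every $f$.

Our second and main contribution is that the flows converge although no uniform modulus exists.
We treat targets whose potential is quadratic up to a smooth Lipschitz perturbation, and every kernel with $\phi'(0)>-\infty$.
The KALE flow converges to the Fokker--Planck flow for every initial measure in $\PP$ with finite KL divergence (Theorem~\ref{thm:KL}).
For a class of entropy functions containing all Tsallis entropies, we prove rates for regular initial data (Theorem~\ref{thm:regular}).
In both cases, convergence in MMD is uniform over all times.
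Nothing is assumed about the regularized trajectories.

\subsection{Related work}

Semiconvexity of the squared MMD was studied in \cite{AKSG}.
For that functional, it is known that a kernel with Lipschitz gradient suffices, see \cite[Sec.~9.3]{AGS} and \cite{RQS}.
The functional \eqref{eq:F} is analyzed for the KL divergence in \cite{GAG} and for the $\chi^2$-divergence in \cite{Chen}.
These papers and \cite{SNRS} prove that the \emph{functionals} converge as $\lambda\to0$.
Chen et al.\ \cite{Chen} also show that their flow approaches the target up to a barrier term, assuming a Poincar\'e inequality and regularity of the density ratio along the regularized flow.
For the long-time behavior of MMD flows, see \cite{CCCF,LR}.
We are not aware of an earlier proof that the \emph{flows} of \eqref{eq:F} converge as $\lambda\to0$.

Such limits are known for regularizations by a convolution kernel of shrinking width.
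These include blob methods \cite{Oel,LMG,CCP,CJT,KimPark}, Brinkman's law \cite{DJK}, and the diffusion-velocity method with the Bessel kernel \cite{ABPR}.
These results do not cover \eqref{eq:F}, where the kernel is fixed and the velocity is defined implicitly through the target.

Our proof builds on three existing ideas.
The first is the modulated, or relative, energy method \cite{Oel,Ser,LT}.
The second is to add a relative entropy to it, as in the modulated free energy of Bresch, Jabin and Wang \cite{BJW} and its Bregman version by Kim and Park \cite{KimPark}.
The third is that positive definite interactions dissipate entropy, as used by Lions and Mas-Gallic \cite{LMG}.
In \cite{BJW,KimPark}, the entropy is weighted by the strength of the noise.
Our flow has no noise, and the entropy serves a different purpose: it lets us bound the transport error pointwise.
We thereby avoid commutator estimates, which we do not have for the spaces of analytic functions generated by the Gaussian and inverse multiquadric kernels.

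\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the kernels and recalls the properties of $F_\lambda$ that we use.
Section~\ref{sec:convex} determines the optimal convexity modulus.
The limit $\lambda\to0$ is the subject of Section~\ref{sec:limit}, and Section~\ref{sec:particles} treats particle flows.
Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app} constructs regular solutions of the limit equation.

\section{Radial Kernels and MMD-regularized \texorpdfstring{$f$}{f}-Divergences}\label{sec:prelim}

We write $\mathcal M_+(\R^d)$ for the finite non-negative Borel measures, $(\PP,W_2)$ for the Wasserstein space, and $\Sw$ for the Schwartz space on $\R^d$.

\subsection{Radial Kernels and MMDs}

\begin{assumption}\label{as:K}
We have $K(x,y)=\Phi(x-y)$ with $\Phi(x)=\phi(|x|^2)$, where $\phi\in C([0,\infty))$ is completely monotone, vanishes at infinity, and is not identically zero.
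\end{assumption}

This is the class of radial kernels in \cite[Rem.~2]{SNRS}, and it is assumed throughout.
By Bernstein's theorem \cite[Thm.~7.11]{Wen}, there is a finite measure $\tau\ne0$ on $(0,\infty)$ with
\[
\Phi=\int G_s\d\tau(s),\qquad G_s(x)\coloneqq e^{-s|x|^2}.
\]
Let $\HK\subset C_0(\R^d)$ be the reproducing kernel Hilbert space.
For a finite signed measure $\zeta$ and $h\in\HK$, we have $\int h\d\zeta=\langle h,\Phi*\zeta\rangle_\HK$.
The MMD is $d_K(\mu,\eta)=\|\Phi*(\mu-\eta)\|_\HK$.
Since $0\le\Phi\le\phi(0)$, probability measures satisfy $d_K^2\le2\phi(0)$.

We set
\[
\Lambda\coloneqq-2\phi'(0)=2\int s\d\tau(s)\in(0,\infty].
\]
The function $\Phi$ is smooth away from the origin, and $2(\Phi(0)-\Phi(x))/|x|^2\to\Lambda$ as $x\to0$.
The eigenvalues of $\nabla^2G_s$ lie in $[-2s,2s]$.
Hence, if $\Lambda<\infty$, then $\nabla^2\Phi$ is continuous, vanishes at infinity, and has operator norm at most $\Lambda$, with $\nabla^2\Phi(0)=-\Lambda\,\mathrm{Id}$.
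In this case $d_K\le\sqrt\Lambda\,W_2$ by \cite[Lemma~17]{SNRS}.

The \emph{Mat\'ern kernel} of order $\beta>d/2$ has Fourier transform proportional to $(1+|\omega|^2)^{-\beta}$, up to a dilation.
It satisfies Assumption~\ref{as:K} with $\HK=H^\beta(\R^d)$, and $\Lambda<\infty$ if and only if $\beta>d/2+1$.

\subsection{Primal and Dual Solutions}

An \emph{entropy function} is a convex, lower semicontinuous $f\colon\R\to[0,\infty]$ that is infinite on $(-\infty,0)$ and vanishes exactly at $1$.
Its recession constant $f'_\infty\coloneqq\lim_{r\to\infty}f(r)/r$ lies in $(0,\infty]$, and $f^*$ denotes its conjugate.
Fix $\nu\in\PP$.
For $\sigma\in\mathcal M_+(\R^d)$ with Lebesgue decomposition $\sigma=r\nu+\sigma^s$, let
\[
F(\sigma)\coloneqq D_f(\sigma\mid\nu)=\int f(r)\d\nu+f'_\infty\,\sigma^s(\R^d).
\]
The choice $f_\KL(r)=r\log r-r+1$ defines $\KL(\cdot\mid\cdot)$, also for measures of different mass.
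We use the following facts from \cite[Cors.~9, 10, 13, 14]{SNRS}.

\begin{proposition}\label{prop:known}
Let $\mu,\eta\in\PP$.
\begin{enumerate}
\item Problem \eqref{eq:F} has a unique minimizer $\sigma_\mu$.
The function $p_\mu\coloneqq\lambda^{-1}\Phi*(\mu-\sigma_\mu)$ satisfies $p_\mu\le f'_\infty$ and
$F_\lambda(\mu)=\int p_\mu\d\mu-\int f^*(p_\mu)\d\nu-\frac\lambda2\|p_\mu\|_\HK^2$.
\item The functional $F_\lambda$ is convex and differentiable along linear interpolations, with derivative $p_\mu$, and $\|p_\mu-p_\eta\|_\HK\le d_K(\mu,\eta)/\lambda$.
\item As $\lambda\searrow0$, we have $F_\lambda\nearrow F$ pointwise.
If $\mu_n\to\mu$ weakly and $\lambda_n\to0$, then $F(\mu)\le\liminf_nF_{\lambda_n}(\mu_n)$.
\end{enumerate}
\end{proposition}

We record three consequences.
First, part ii) and $p_\nu=0$ give
\begin{equation}\label{eq:taylor}
0\le F_\lambda(\eta)-F_\lambda(\mu)-\int p_\mu\d(\eta-\mu)\le\frac{d_K(\mu,\eta)^2}{2\lambda},
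\qquad\|p_\mu\|_\HK\le\frac{d_K(\mu,\nu)}\lambda.
\end{equation}
Second, Jensen's inequality gives $f(\sigma(\R^d))\le F(\sigma)$.
Therefore
\begin{equation}\label{eq:mass}
\sigma_\mu(\R^d)\le S(F_\lambda(\mu))\le S(\phi(0)/\lambda),\qquad S(E)\coloneqq\max\{r:f(r)\le E\}.
\end{equation}
Third, write $\sigma_\mu=r\nu+\sigma^s$.
Equating the primal and dual values and using $\lambda\|p_\mu\|_\HK^2=\int p_\mu\d(\mu-\sigma_\mu)$, we find
\[
\int\bigl(f(r)+f^*(p_\mu)-rp_\mu\bigr)\d\nu+\int(f'_\infty-p_\mu)\d\sigma^s=0.
\]
Both integrands are non-negative, so
\begin{equation}\label{eq:opt}
r\in\partial f^*(p_\mu)\quad\nu\text{-a.e.},\qquad p_\mu=f'_\infty\quad\sigma^s\text{-a.e.}
\end{equation}

\section{Convexity along Generalized Geodesics}\label{sec:convex}

For a coupling $\pi$ of $\mu_0,\mu_1\in\PP$, let $\mu_t\coloneqq((1-t)x+ty)_\#\pi$ and consider the inequality
\begin{equation}\label{eq:convex}
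F_\lambda(\mu_t)\le(1-t)F_\lambda(\mu_0)+tF_\lambda(\mu_1)+\frac M2t(1-t)\int|x-y|^2\d\pi,\qquad t\in[0,1].
\end{equation}
The functional is $(-M)$-convex along geodesics if every pair $\mu_0,\mu_1$ has an optimal coupling satisfying \eqref{eq:convex}.
We denote by $M_\lambda\in[0,\infty]$ the infimum of all such $M\ge0$.
If \eqref{eq:convex} holds for all couplings, then $F_\lambda$ is $(-M)$-convex along generalized geodesics \cite[Def.~9.2.4]{AGS}.

\subsection{The Optimal Modulus}

We call $p\colon\R^d\to\R$ \emph{$M$-semiconvex} if $p+\frac M2|\cdot|^2$ is convex.
The first part of the next lemma is the argument of \cite[Thm.~19]{SNRS}.
The second part shows that this argument loses nothing.

\begin{lemma}\label{lem:equiv}
Let $M\ge0$.
\begin{enumerate}
\item If $p_\mu$ is $M$-semiconvex for all $\mu\in\PP$, then \eqref{eq:convex} holds for all couplings.
\item Let $\Lambda<\infty$ or $d\ge2$.
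If $F_\lambda$ is $(-M)$-convex along geodesics, then $p_\mu$ is $M$-semiconvex for all $\mu\in\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $\bar\mu\coloneqq(1-t)\mu_0+t\mu_1$ and $p\coloneqq p_{\mu_t}$.
By \eqref{eq:taylor},
\[
F_\lambda(\mu_t)\le F_\lambda(\bar\mu)+\int\bigl[p((1-t)x+ty)-(1-t)p(x)-tp(y)\bigr]\d\pi.
\]
Now use the linear convexity of $F_\lambda$ and the semiconvexity of $p$.

ii) Suppose first that $\mu$ has finite support $Z$.
Take $x\notin Z$, $h\in\R^d$ with $4|h|<\operatorname{dist}(x,Z)$, and $\theta\in(0,1)$.
Set $\eta_j\coloneqq(1-\theta)\mu+\theta\delta_{x+jh}$ for $j\in\{-1,0,1\}$.
The map that fixes $Z$ and sends $x-h$ to $x+h$ takes each atom of $\eta_{-1}$ to its unique nearest atom of $\eta_1$.
It therefore induces the only optimal coupling, and
\[
F_\lambda(\eta_0)\le\tfrac12F_\lambda(\eta_{-1})+\tfrac12F_\lambda(\eta_1)+\tfrac M2\theta|h|^2.
\]
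By \eqref{eq:taylor}, $F_\lambda(\eta_j)=F_\lambda(\mu)+\theta\bigl(p_\mu(x+jh)-\int p_\mu\d\mu\bigr)+O(\theta^2)$.
Dividing by $\theta$ and letting $\theta\to0$ gives
\begin{equation}\label{eq:midpoint}
2p_\mu(x)-p_\mu(x+h)-p_\mu(x-h)\le M|h|^2.
\end{equation}
Thus the continuous function $p_\mu+\frac M2|\cdot|^2$ is convex on every segment that avoids $Z$.
If $d\ge2$, such segments approximate all segments.
If $\Lambda<\infty$, then $p_\mu\in C^2$, and the Hessian bound extends to $Z$.
In both cases $p_\mu$ is $M$-semiconvex.
Finitely supported measures are dense for $d_K$, so Proposition~\ref{prop:known}~ii) gives the claim for all $\mu$.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $f$ be any entropy function, $\nu\in\PP$ and $\lambda>0$.
\begin{enumerate}
\item If $\Lambda<\infty$, then $F_\lambda$ is $(-M_\lambda)$-convex along generalized geodesics, and
\[
M_\lambda=\sup_{\mu\in\PP}\ \sup_{x\in\R^d,\,|v|=1}\bigl(-v\cdot\nabla^2p_\mu(x)v\bigr)\le\frac\Lambda\lambda\bigl(1+S(\phi(0)/\lambda)\bigr).
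\]
\item If $\Lambda=\infty$ and $d\ge2$, then $M_\lambda=\infty$.
\item If $\phi\in C^2([0,\infty))$, then $M_\lambda\le\sqrt{24\phi(0)\phi''(0)}/\lambda$.
\item If $\Lambda<\infty$ and $f'_\infty=\infty$, then $M_\lambda\ge\Lambda/\lambda$.
\item If $\Lambda<\infty$ and $\nu$ has no atoms, then $M_\lambda\to\infty$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) From $\lambda\nabla^2p_\mu=\nabla^2\Phi*(\mu-\sigma_\mu)$ and \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:hess}
\sup_x\|\nabla^2p_\mu(x)\|\le\frac\Lambda\lambda\bigl(1+S(\phi(0)/\lambda)\bigr).
\end{equation}
The claim follows from Lemma~\ref{lem:equiv}.

ii) Choose $y$ with $\nu(\{y\})=0$ and let $\mu\coloneqq(1-\theta)\nu+\theta\delta_y$.
For small $\theta>0$, \eqref{eq:taylor} gives $\|p_\mu\|_\infty<f'_\infty$.
Then $\sigma_\mu\ll\nu$ by \eqref{eq:opt}, so $\zeta\coloneqq\mu-\sigma_\mu$ satisfies $\zeta(\{y\})=\theta$.
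The function $\Psi_h\coloneqq2\Phi-\Phi(\cdot+h)-\Phi(\cdot-h)$ is positive definite, since its Fourier transform is $(2-2\cos(\omega\cdot h))\hat\Phi$.
Hence $|\Psi_h|\le\Psi_h(0)$.
As $h\to0$, we have $\Psi_h(0)/|h|^2\to\infty$, while $\Psi_h(x)=O(|h|^2)$ for each $x\ne0$.
Dominated convergence yields
\[
\frac{2p_\mu(y)-p_\mu(y+h)-p_\mu(y-h)}{\Psi_h(0)}=\frac1\lambda\int\frac{\Psi_h(y-x)}{\Psi_h(0)}\d\zeta(x)\longrightarrow\frac\theta\lambda>0.
\]
So $p_\mu$ is not $M$-semiconvex for any $M$, and Lemma~\ref{lem:equiv}~ii) applies.

iii) We have
\[
\|\Psi_h\|_\HK^2=6\phi(0)-8\phi(|h|^2)+2\phi(4|h|^2)=12\phi''(0)|h|^4+o(|h|^4).
\]
The left-hand side of \eqref{eq:midpoint} equals $\langle p_\mu,\Psi_h(\cdot-x)\rangle_\HK$.
Hence $\|\nabla^2p_\mu(x)\|\le\sqrt{12\phi''(0)}\,\|p_\mu\|_\HK$.
Finally, $\|p_\mu\|_\HK\le\sqrt{2\phi(0)}/\lambda$ by \eqref{eq:taylor}.

iv) The measures $\sigma_{\delta_y}$, $y\in\R^d$, lie in $\{F\le\phi(0)/\lambda\}$.
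Since $f$ is superlinear, their densities are uniformly $\nu$-integrable, so they form a bounded and tight family.
As $\nabla^2\Phi$ vanishes at infinity,
\[
\lambda\nabla^2p_{\delta_y}(y)=-\Lambda\,\mathrm{Id}-(\nabla^2\Phi*\sigma_{\delta_y})(y)\longrightarrow-\Lambda\,\mathrm{Id}\qquad(|y|\to\infty).
\]

v) Partition $\R^d$ into cubes $Q$ of side $\ell$.
For $\nu(Q)>0$, let $x_Q$ be the barycenter of $\nu|_Q$, and set $\mu\coloneqq\sum_Q\nu(Q)\delta_{x_Q}\in\PP$.
By \eqref{eq:taylor} and Jensen's inequality for the convex functions $p_\mu+\frac{M_\lambda}2|\cdot-x_Q|^2$,
\[
F_\lambda(\mu)\le\int p_\mu\d(\mu-\nu)\le\frac{M_\lambda}2d\ell^2.
\]
Since $\mu\perp\nu$, we have $F_\lambda(\mu)\to F(\mu)\ge f'_\infty$.
Thus $\liminf_{\lambda\to0}M_\lambda\ge2f'_\infty/(d\ell^2)$ for every $\ell>0$.
\end{proof}

\begin{example}
Let $f'_\infty=\infty$.
In every dimension, $\lambda M_\lambda/\Lambda$ lies in $[1,\sqrt6]$ for Gaussian kernels and in $[1,\sqrt{18}]$ for the inverse multiquadric $\phi(r)=(c+r)^{-1/2}$.
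The kernel $\Phi(x)=(1+|x|)e^{-|x|}$ has $\phi''(0)=\infty$, so \eqref{eq:old} gives no information, but part i) applies.
For the Laplace kernel $e^{-|x|}$ and $d\ge2$, part ii) shows that $F_\lambda$ is never semiconvex.
\end{example}

\subsection{Wasserstein Gradient Flow of \texorpdfstring{$F_\lambda$}{the Regularized Functional}}

From now on, \emph{we assume $\Lambda<\infty$}.
By \eqref{eq:taylor}, \eqref{eq:hess} and $d_K\le\sqrt\Lambda W_2$, every coupling $\pi$ of $\mu$ and $\eta$ satisfies
\begin{equation}\label{eq:expansion}
\Bigl|F_\lambda(\eta)-F_\lambda(\mu)-\int\nabla p_\mu(x)\cdot(y-x)\d\pi\Bigr|\le C_\lambda\int|x-y|^2\d\pi.
\end{equation}
Thus $F_\lambda$ is continuous and has Wasserstein gradient $\nabla p_\mu$.
By \cite[Thm.~11.2.1]{AGS}, a continuous non-negative functional on $\PP$ that is $(-M)$-convex along generalized geodesics has a unique gradient flow from every initial measure, and the solution map at time $t$ is $e^{Mt}$-Lipschitz.
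This gives the following extension of \cite[Cor.~21]{SNRS}.

\begin{corollary}\label{cor:flow}
For every $\mu_0\in\PP$, the functional $F_\lambda$ has a unique gradient flow $\gamma=\gamma^\lambda$ starting in $\mu_0$.
It solves $\partial_t\gamma_t=\dv(\gamma_t\nabla p_t)$ with $p_t\coloneqq p_{\gamma_t}$.
Any two flows satisfy $W_2(\gamma_t,\tilde\gamma_t)\le e^{M_\lambda t}W_2(\gamma_0,\tilde\gamma_0)$.
\end{corollary}

For fixed $\lambda$, the families $\{\nabla p_\mu\}$ and $\{\nabla^2p_\mu\}$ are bounded and uniformly equicontinuous by \eqref{eq:mass}.
Since $t\mapsto p_t$ is continuous in $C_0(\R^d)$, both $\nabla p_t(x)$ and $\nabla^2p_t(x)$ are continuous in $(t,x)$.
Hence $\dot X_t=-\nabla p_t(X_t)$, $X_0=\mathrm{id}$, defines $C^1$-diffeomorphisms, and $\gamma_t=(X_t)_\#\mu_0$ by \cite[Prop.~8.1.8]{AGS}.
Inserting $\pi=(X_t,X_s)_\#\mu_0$ in \eqref{eq:expansion} shows that
\begin{equation}\label{eq:energy}
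\frac{\d}{\d t}F_\lambda(\gamma_t)=-\int|\nabla p_t|^2\d\gamma_t.
\end{equation}

\section{Wasserstein Gradient Flows for Vanishing Regularization}\label{sec:limit}

Theorem~\ref{thm:convex} rules out the stability theory for uniformly semiconvex functionals.
Instead, we compare $\gamma^\lambda$ directly with smooth solutions of the limit equation.
We introduce these solutions, collect some estimates at a fixed time, and then prove one stability inequality from which both convergence theorems follow.

\subsection{The Unregularized Flow}

The next two assumptions hold for the rest of the paper.

\begin{assumption}\label{as:V}
The target is $\nu=e^{-V}\d x\in\PP$ with $V(x)=\frac12x\cdot Ax+U(x)$.
Here $A$ is symmetric and positive semidefinite, and $U$ is smooth with bounded derivatives of every order $\ge1$.
\end{assumption}

\begin{assumption}\label{as:f}
The entropy function is smooth on $(0,\infty)$, and $0<r^2f''(r)\le C_f(1+f(r))$ for all $r>0$.
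\end{assumption}

Assumption~\ref{as:V} covers finite Gaussian mixtures with a common covariance, logistic regression posteriors with a Gaussian prior, and Student distributions with finite variance.
Assumption~\ref{as:f} resembles \cite[Assumption~1.2]{KimPark}.
It holds for the KL, Jeffreys, Jensen--Shannon, Burg and Lindsay entropies, and for all Tsallis and power entropies in \cite[Table~1]{SNRS}.

Let
\[
L\coloneqq\Delta-\nabla V\cdot\nabla,\qquad P(r)\coloneqq rf'(r)-f(r),
\]
with $P(0)\coloneqq-f(0)$ if $f(0)<\infty$.
For $\rho_t=u_t\nu$ and $q_t\coloneqq f'(u_t)$, the Wasserstein gradient flow equation of $F$ is
\begin{equation}\label{eq:limit}
\partial_t\rho=\dv(\rho\nabla q),\qquad\text{equivalently}\qquad\partial_tu=LP(u).
\end{equation}
We call $u_0$ \emph{regular} if $u_0>0$ and $u_0-1\in\Sw$.
Its mass $\int u_0\d\nu$ need not be one.
The next lemma is proved in Appendix~\ref{app}.

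\begin{lemma}\label{lem:regular}
Let $u_0$ be regular, $u_-\coloneqq\inf u_0\in(0,1]$ and $u_+\coloneqq\sup u_0\ge1$.
Then \eqref{eq:limit} has a solution with initial value $u_0$ such that $u_-\le u\le u_+$ and $u-1\in C^1([0,\infty);\Sw)$.
\end{lemma}

We call such $u$ a \emph{regular solution}.
Its mass is constant in time.
The functions $q$ and $z\coloneqq\log u$ belong to $C^1([0,\infty);\Sw)$.
From $\partial_tu=uLq+\nabla u\cdot\nabla q$, we obtain
\begin{equation}\label{eq:qz}
\partial_tq=P'(u)Lq+|\nabla q|^2,\qquad\partial_tz=Lq+\nabla z\cdot\nabla q.
\end{equation}

\subsection{Estimates at a Fixed Time}

By Assumption~\ref{as:f}, the function $R\coloneqq(f^*)'$ is continuous and non-decreasing on $(-\infty,f'_\infty)$, with $R(0)=1$.
It vanishes to the left of $f'(0+)$ and equals $(f')^{-1}$ to the right of it.
If $f'_\infty<\infty$, then $\partial f^*(f'_\infty)=\emptyset$.
For $p=p_\mu$ and $\sigma_\mu=r\nu+\sigma^s$, condition \eqref{eq:opt} therefore gives
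\begin{equation}\label{eq:opt2}
p<f'_\infty,\quad r=R(p),\quad f^*(p)=P(r)\quad\nu\text{-a.e.},\qquad\nabla p=0,\quad Lp\le0\quad\sigma^s\text{-a.e.}
\end{equation}
The last two relations hold because $\sigma^s$ is concentrated on maximum points of $p$.
Since $p\in C_0(\R^d)$, outside a compact set $r$ is bounded and $\sigma^s$ vanishes.
In particular, $\sigma_\mu$ has a finite first moment.

\begin{lemma}\label{lem:parts}
Let $\mu\in\PP$, $p\coloneqq p_\mu$, $\zeta\coloneqq\mu-\sigma_\mu$, and let $\Theta\colon(-\infty,f'_\infty)\to\R$.
\begin{enumerate}
\item If $\Theta\in C^1$ with $|\Theta'|\le C(1+R)$, and $h\in C^2$ has bounded first and second derivatives, then $\int\Theta(p)Lh\d\nu=-\int\Theta'(p)\nabla p\cdot\nabla h\d\nu$.
\item If $\Theta$ is continuous and non-decreasing with $|\Theta|\le C(1+R)$, then $\int\Theta(p)Lp\d\nu\le0$.
\item We have $\int Lp\d\zeta\le\frac\lambda2\tr(A)\|p\|_\HK^2-\int\nabla U\cdot\nabla p\d\zeta$.
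\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, the range of $\theta p$ lies in a compact subinterval of $(-\infty,f'_\infty)$.
With $\theta p$ in place of $p$, part i) is ordinary integration by parts, justified by $|\nabla V|\in L^1(\nu)$.
Part ii) for $\theta p$ follows by approximating $\Theta$ uniformly on that interval by smooth non-decreasing functions.
Next, $R(\theta p)\le1+r$ and $(1+|x|)(1+r)\in L^1(\nu)$.
In case i), integrating the bound on $\Theta'$ also gives $|\Theta(\theta p)|\le C'(1+r)$.
So we can let $\theta\nearrow1$ by dominated convergence.

For iii), we use $\lambda p=\Phi*\zeta$ and symmetrize in $x$ and $y$.
This gives
\[
\lambda\int(\Delta p-Ax\cdot\nabla p)\d\zeta=\iint\Bigl(\frac{\tr A}2\Phi-\Psi\Bigr)(x-y)\d\zeta(x)\d\zeta(y),
\]
where $\Psi(w)\coloneqq-\Delta\Phi(w)+\frac12\dv(\Phi(w)Aw)$.
Since $wG_s(w)=-\frac1{2s}\nabla G_s(w)$, we have
\[
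\Psi=\int-\dv\Bigl(\Bigl(\mathrm{Id}+\frac A{4s}\Bigr)\nabla G_s\Bigr)\d\tau(s).
\]
Each integrand has a non-negative Fourier transform and is bounded by $C(1+s)$.
Thus $\Psi$ is positive definite.
The claim follows from $\iint\Phi(x-y)\d\zeta\d\zeta=\lambda^2\|p\|_\HK^2$.
\end{proof}

Next, we need pointwise bounds in terms of the Bregman distance
\[
B_f(r\mid u)\coloneqq f(r)-f(u)-f'(u)(r-u).
\]
We write $B_\KL$ if $f=f_\KL$.
Given $0<u_-\le1\le u_+$, set $I\coloneqq[u_-/2,2u_+]$ and
\[
a(r)\coloneqq\min\Bigl\{\frac1{f''(r)},\kappa r\Bigr\},\qquad a(0)\coloneqq0,\qquad\kappa\coloneqq\max_{r\in I}\frac1{rf''(r)}.
\]
The function $a$ is continuous on $[0,\infty)$ and equals $1/f''$ on $I$.

\begin{lemma}\label{lem:pointwise}
There is $C=C(f,u_-,u_+)$ such that, for $u\in[u_-,u_+]$, $m\ge0$ and $f(r)<\infty$,
\begin{align}
1+r+f(r)&\le CB_f(r\mid u)\qquad\text{if }r\notin I,\label{eq:p1}\\
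|P(r)-P(u)-P'(u)(r-u)|&\le CB_f(r\mid u),\label{eq:p2}\\
\bigl(a(r)-ra(u)/u\bigr)^2&\le Ca(r)B_f(r\mid u),\label{eq:p3}\\
(m-r)^2&\le C\bigl(m+a(r)\bigr)\bigl(B_\KL(m\mid u)+B_f(r\mid u)\bigr).\label{eq:p4}
\end{align}
For $f=f_\KL$, we have $a(r)=r$, and \eqref{eq:p4} holds with $C=4$.
\end{lemma}

\begin{proof}
For $r\in I$, we have $B_f(r\mid u)\ge c(r-u)^2$ with $c>0$.
Convexity in $r$ then gives $B_f(r\mid u)\ge c'(1+r)$ for $r\notin I$.
Together with $f(r)\le B_f(r\mid u)+C(1+r)$, this proves \eqref{eq:p1}.
The same bounds hold for $B_\KL$.
The quadratic bound and Taylor's theorem give \eqref{eq:p2} and \eqref{eq:p3} for $r\in I$, and \eqref{eq:p4} for $m,r\in I$.

Let $0<r\notin I$.
Set $r'\coloneqq r/2$ if $r>2$, and $r'\coloneqq2r$ if $r<1/2$.
For some $\theta$ between $r$ and $r'$,
\[
0\le f(r')=f(r)-|f'(r)||r-r'|+\tfrac12f''(\theta)(r-r')^2.
\]
Here $r/2\le|r-r'|\le\theta$ and $f(\theta)\le f(r)$.
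Assumption~\ref{as:f} gives $r|f'(r)|\le C(1+f(r))$.
Hence $|P(r)|\le C(1+f(r))$, which is also true for $r=0$.
So \eqref{eq:p2} follows from \eqref{eq:p1}.

With $r^2/a(r)\coloneqq0$ for $r=0$, Assumption~\ref{as:f} also gives
\[
a(r)+\frac{r^2}{a(r)}\le\kappa r+r^2f''(r)+\frac r\kappa\le C(1+r+f(r)).
\]
This and \eqref{eq:p1} prove \eqref{eq:p3} for $r\notin I$.
Moreover, $(m-r)^2\le(m+a(r))(m+r^2/a(r))$.
If $m\notin I$ or $r\notin I$, then $1+m+r+f(r)\le C(B_\KL(m\mid u)+B_f(r\mid u))$ by \eqref{eq:p1}.
This proves \eqref{eq:p4}.

Finally, $\log\sqrt{u/m}\le\sqrt{u/m}-1$ implies
\begin{equation}\label{eq:hellinger}
(\sqrt m-\sqrt u)^2\le B_\KL(m\mid u).
\end{equation}
The last claim follows from this and $(m-r)^2\le2(m+r)(\sqrt m-\sqrt r)^2$.
\end{proof}

The rate of convergence depends on how well $\HK$ approximates smooth functions.
Fix an arbitrary $k\in\N$.
For $\lambda\in(0,\frac12]$, set
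\[
\varepsilon_\lambda\coloneqq\lambda\quad\text{for Mat\'ern kernels},\qquad\varepsilon_\lambda\coloneqq|\log\lambda|^{-k}\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:approx}
Let $\mathcal G\subset\Sw$ be bounded.
There is $C$ such that, for all $g\in\mathcal G$ and $\lambda\in(0,\frac12]$, some $h\in\HK$ satisfies $\|g-h\|_\infty+\lambda\|h\|_\HK^2\le C\varepsilon_\lambda$.
\end{lemma}

\begin{proof}
For Mat\'ern kernels, take $h=g$.
In general, choose $0<s_1<s_2$ with $\tau([s_1,s_2])>0$.
Then $\hat\Phi(\omega)\ge ce^{-|\omega|^2/(4s_1)}$, and therefore $\|h\|_\HK^2\le C\int|\hat h|^2e^{|\omega|^2/(4s_1)}\d\omega$.
Let $\hat h$ be the restriction of $\hat g$ to $\{|\omega|^2\le2s_1|\log\lambda|\}$.
Then $\lambda\|h\|_\HK^2\le C\sqrt\lambda$, and the decay of $\hat g$ gives $\|g-h\|_\infty\le C|\log\lambda|^{-k}$.
\end{proof}

\subsection{A Stability Inequality}

Fix $T>0$, a regular solution $u$, and a gradient flow $\gamma$ of $F_\lambda$.
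We omit the time index and write
\[
p\coloneqq p_\gamma,\qquad\sigma\coloneqq\sigma_\gamma=r\nu+\sigma^s,\qquad\zeta\coloneqq\gamma-\sigma,\qquad\xi\coloneqq\nabla p-\nabla q.
\]
Constants $C$ may depend on $u$ and $T$, but never on $\lambda$ or $t\in[0,T]$.
We define the modulated energy $\E$ and its non-negative principal part $\B$ by
\begin{align*}
\E&\coloneqq F_\lambda(\gamma)-\int q\d\gamma+\int f^*(q)\d\nu,\\
\B&\coloneqq\int B_f(r\mid u)\d\nu+\int(f'_\infty-q)\d\sigma^s+\frac\lambda2\|p\|_\HK^2.
\end{align*}
Since $F_\lambda(\gamma)=F(\sigma)+\frac\lambda2\|p\|_\HK^2$ and $q\le f'(u_+)<f'_\infty$, we have
\begin{equation}\label{eq:EB}
\E=\B-\int q\d\zeta,\qquad\sigma^s(\R^d)\le C\B.
\end{equation}
The first computation adapts the relative energy identity for diffusion equations, cf.\ \cite{LT,KimPark}.

\begin{lemma}\label{lem:dE}
For $t\in[0,T]$,
\[
\frac{\d}{\d t}\E\le-\int|\xi|^2\d\gamma-\int(\nabla q\cdot\xi+\partial_tq)\d\zeta+C\B.
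\]
For $f=f_\KL$, this holds with $C=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, the continuity equation and $(f^*)'(q)=u$,
\[
\frac{\d}{\d t}\E=-\int\xi\cdot\nabla p\d\gamma-\int\partial_tq\d(\gamma-\rho)
=-\int|\xi|^2\d\gamma-\int(\nabla q\cdot\xi+\partial_tq)\d\zeta+J_1,
\]
where $J_1\coloneqq-\int\nabla q\cdot\xi\d\sigma-\int\partial_tq\d(\sigma-\rho)$.
By \eqref{eq:qz},
\[
J_1=-\int\nabla q\cdot\nabla p\d\sigma+\int|\nabla q|^2\d\rho-\int P'(u)Lq\d(\sigma-\rho).
\]
By \eqref{eq:opt2} and Lemma~\ref{lem:parts}~i) with $\Theta=f^*$, the first term equals $\int P(r)Lq\d\nu$.
Since $u\nabla q=\nabla P(u)$, the second equals $-\int P(u)Lq\d\nu$.
Hence
\[
J_1=\int\bigl[P(r)-P(u)-P'(u)(r-u)\bigr]Lq\d\nu-\int P'(u)Lq\d\sigma^s.
\]
As $Lq$ is bounded, \eqref{eq:p2} and \eqref{eq:EB} give $J_1\le C\B$.
For $f=f_\KL$, we have $P(r)=r-1$ and $\sigma^s=0$, so $J_1=0$.
\end{proof}

The difficult term is $\int\nabla q\cdot\xi\d\zeta$.
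The energy controls $\zeta$ only in MMD, and it controls $\xi$ only where $\gamma$ has mass.
The relative entropy resolves both problems.
Together with $\B$, it controls the density of $\zeta$, and its dissipation controls $\xi$ where $\sigma$ has mass.

\begin{lemma}\label{lem:dH}
Let $\KL(\mu_0\mid\nu)<\infty$.
Then $\gamma_t=m_t\nu$ for a density $m_t$, and for $t\in[0,T]$,
\[
\frac{\d}{\d t}\KL(\gamma\mid\rho)\le-\frac12\int a(r)|\xi|^2\d\nu+\int\bigl(\nabla(z-U)\cdot\xi-Lq-\nabla U\cdot\nabla q\bigr)\d\zeta+C\B.
\]
For $f=f_\KL$, this holds with $C=\tr A$.
\end{lemma}

\begin{proof}
We have $\frac{\d}{\d t}\log\det\nabla X_t=-\Delta p_t(X_t)$.
The change of variables formula gives $m_t(X_t)=m_0\exp\bigl(\int_0^tLp_s(X_s)\d s\bigr)$.
Taking logarithms and integrating against $\mu_0$ shows that $\frac{\d}{\d t}\KL(\gamma\mid\nu)=\int Lp\d\gamma$.
Further, $\KL(\gamma\mid\rho)=\KL(\gamma\mid\nu)-\int z\d\gamma+\rho(\R^d)-1$.
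With \eqref{eq:qz}, we obtain
\[
\frac{\d}{\d t}\KL(\gamma\mid\rho)=\int\bigl[L(p-q)+\nabla z\cdot\xi\bigr]\d\gamma.
\]
We split $\gamma=\zeta+\sigma^s+r\nu$.
By Lemma~\ref{lem:parts}~iii), the contribution of $\zeta$ is at most the $\zeta$-integral in the claim plus $\tr(A)\B$.
By \eqref{eq:opt2} and \eqref{eq:EB}, the contribution of $\sigma^s$ is at most $C\B$.
It remains to estimate
\[
J_2\coloneqq\int R(p)L(p-q)\d\nu+\int r\nabla z\cdot\xi\d\nu.
\]

The derivative $R'$ may be singular, so we integrate by parts only in a truncated version of $R$.
Set $R_1(y)\coloneqq1+\int_0^ya(R(s))\d s$ and $R_2\coloneqq R-R_1$.
Then $0\le R_1'\le\kappa R$.
Where $R>0$, we have $R'=1/f''(R)\ge a(R)$, with equality on $f'(I)\ni0$.
Thus $R_2$ is continuous and non-decreasing, vanishes on $f'(I)$, and satisfies $|R_2|\le|R-1|$.
Lemma~\ref{lem:parts}~ii) and \eqref{eq:p1} give
\[
\int R_2(p)L(p-q)\d\nu\le\|Lq\|_\infty\int_{\{r\notin I\}}|r-1|\d\nu\le C\B.
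\]
Now apply Lemma~\ref{lem:parts}~i) to $R_1$ and use $\nabla z=\frac{a(u)}u\nabla q$.
This yields
\[
J_2\le-\int a(r)|\xi|^2\d\nu-\int\Bigl(a(r)-\frac{ra(u)}u\Bigr)\nabla q\cdot\xi\d\nu+C\B
\le-\frac12\int a(r)|\xi|^2\d\nu+C\B,
\]
where the last step uses Young's inequality and \eqref{eq:p3}.
For $f=f_\KL$, we have $\sigma^s=0$, $R_2=0$ and $a(r)=r$, so $J_2=-\int r|\xi|^2\d\nu$.
\end{proof}

We combine the two lemmas and set $\Y\coloneqq\B+\KL(\gamma\mid\rho)$.

\begin{proposition}\label{prop:stab}
Let $\mu_0=m_0\nu\in\PP$ satisfy $F(\mu_0)+\KL(\mu_0\mid\nu)<\infty$, and let
\[
Y_0\coloneqq\int\bigl(B_f(m_0\mid u_0)+B_\KL(m_0\mid u_0)\bigr)\d\nu.
\]
There are constants $C_0,C_1$ such that, for all $\lambda\in(0,\frac12]$ and $t\in[0,T]$,
\begin{equation}\label{eq:stab}
\Y(t)+\int_0^t\!\!\int|\xi_s|^2\d\gamma_s\d s\le2e^{(2C_0+1)t}\,(Y_0+C_1\varepsilon_\lambda).
\end{equation}
For $f=f_\KL$, one can take $C_0=\tr A+2\|\nabla U\|_\infty^2$, which does not depend on $u$.
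\end{proposition}

\begin{proof}
Let $b\coloneqq\nabla(z-q-U)$ and $g\coloneqq\partial_tq+Lq+\nabla U\cdot\nabla q$.
On $[0,T]$, the field $b$ is bounded, and $q_t,g_t$ stay in a bounded subset of $\Sw$.
Adding Lemmas~\ref{lem:dE} and \ref{lem:dH} gives
\[
\frac{\d}{\d t}\bigl(\E+\KL(\gamma\mid\rho)\bigr)\le-\int\Bigl(m+\frac{a(r)}2\Bigr)|\xi|^2\d\nu+\int b\cdot\xi\d\zeta-\int g\d\zeta+C\B.
\]
We have $\zeta=(m-r)\nu-\sigma^s$.
Since $\xi=-\nabla q$ holds $\sigma^s$-a.e., the singular part contributes at most $C\B$ to $\int b\cdot\xi\d\zeta$.
For the other part, Young's inequality and \eqref{eq:p4} give
\[
|b||\xi||m-r|\le\frac12\bigl(m+a(r)\bigr)|\xi|^2+\frac C2\|b\|_\infty^2\bigl(B_\KL(m\mid u)+B_f(r\mid u)\bigr).
\]
As $\KL(\gamma\mid\rho)=\int B_\KL(m\mid u)\d\nu$, we arrive at
\begin{equation}\label{eq:diff}
\frac{\d}{\d t}\bigl(\E+\KL(\gamma\mid\rho)\bigr)\le-\frac12\int|\xi|^2\d\gamma+C_0\Y-\int g\d\zeta.
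\end{equation}
For $f=f_\KL$, we have $z=q$ and hence $b=-\nabla U$.
The explicit constants in Lemmas~\ref{lem:pointwise}, \ref{lem:dE} and \ref{lem:dH} then give the stated value of $C_0$.

By \eqref{eq:energy}, $F_\lambda(\gamma_t)\le F(\mu_0)$.
So \eqref{eq:mass} gives $\|\zeta\|_\TV\le1+S(F(\mu_0))$, uniformly in $\lambda$.
For $\psi\in\{q_t,g_t\}$, choose $h$ as in Lemma~\ref{lem:approx}.
Then
\begin{equation}\label{eq:error}
\Bigl|\int\psi\d\zeta\Bigr|\le\|\psi-h\|_\infty\|\zeta\|_\TV+\lambda|\langle h,p\rangle_\HK|\le C\varepsilon_\lambda+\frac\lambda4\|p\|_\HK^2\le C\varepsilon_\lambda+\frac12\B.
\end{equation}
By \eqref{eq:EB}, this implies $\E+\KL(\gamma\mid\rho)\ge\frac12\Y-C\varepsilon_\lambda$.
At time zero, $\E+\KL(\gamma\mid\rho)\le Y_0$ because $F_\lambda\le F$.
Integrating \eqref{eq:diff} therefore gives
\[
\frac12\Y(t)+\frac12\int_0^t\!\!\int|\xi_s|^2\d\gamma_s\d s\le Y_0+C_1\varepsilon_\lambda+\Bigl(C_0+\frac12\Bigr)\int_0^t\Y(s)\d s.
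\]
Gronwall's lemma completes the proof.
\end{proof}

\subsection{Convergence of the Flows}

\begin{theorem}[General entropy functions]\label{thm:regular}
Let Assumptions~\ref{as:K}--\ref{as:f} hold with $\Lambda<\infty$.
Let $\mu_0=u_0\nu\in\PP$ with regular $u_0$, and let $\rho_t=u_t\nu$ be the regular solution of \eqref{eq:limit}.
For every $T>0$, there is $C$ such that the gradient flows $\gamma^\lambda$ of $F_\lambda$ starting in $\mu_0$ satisfy
\[
\sup_{t\le T}\bigl\{\KL(\gamma_t^\lambda\mid\rho_t)+W_2(\gamma_t^\lambda,\rho_t)^2\bigr\}\le C\varepsilon_\lambda,\qquad\lambda\in(0,\tfrac12].
\]
Moreover, $F_\lambda(\gamma_t^\lambda)\to F(\rho_t)$ for every $t\ge0$.
\end{theorem}

\begin{proof}
Here $Y_0=0$, so \eqref{eq:stab} gives the bound on the relative entropy.
Let $Z_t$ be the flow of the Lipschitz field $-\nabla q_t$, so that $\rho_t=(Z_t)_\#\rho_0$.
We have
\[
\frac{\d}{\d t}|X_t(x)-Z_t(y)|\le|\xi_t(X_t(x))|+C|X_t(x)-Z_t(y)|.
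\]
Apply Gronwall's lemma, square, and integrate against an optimal coupling of $\gamma_0$ and $\rho_0$.
For any initial measure $\gamma_0\in\PP$, this gives
\begin{equation}\label{eq:W2}
W_2(\gamma_t,\rho_t)^2\le C\Bigl(W_2(\gamma_0,\rho_0)^2+\int_0^t\!\!\int|\xi_s|^2\d\gamma_s\d s\Bigr).
\end{equation}
The Wasserstein bound now follows from \eqref{eq:stab}.
Finally, \eqref{eq:EB}, \eqref{eq:stab} and \eqref{eq:error} show that $\E(t)\to0$.
Hence $F_\lambda(\gamma_t^\lambda)\to\int(q_tu_t-f^*(q_t))\d\nu=F(\rho_t)$.
\end{proof}

For the KL divergence, \eqref{eq:limit} is the Fokker--Planck equation $\partial_tu=Lu$.
The gradient flow of $\KL(\cdot\mid\nu)$ starting in $m_0\nu\in\PP$ is the $W_2$-continuous curve $\rho_t=(e^{tL}m_0)\nu$, see \cite{JKO} and \cite[Sec.~11.2.1]{AGS}.
Here $e^{tL}$ is the symmetric Markov semigroup generated by $L$, which is a contraction on $L^1(\nu)$.
Since $C_0$ does not depend on the comparison solution, we can remove the regularity and positivity assumptions on the initial measure.

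\begin{theorem}[KL divergence]\label{thm:KL}
Let Assumptions~\ref{as:K} and \ref{as:V} hold with $\Lambda<\infty$, and let $f=f_\KL$.
Let $\mu_0\in\PP$ with $\KL(\mu_0\mid\nu)<\infty$.
Denote by $\gamma^\lambda$ and $\rho$ the gradient flows of $F_\lambda$ and $F$ starting in $\mu_0$.
Then, for every $T>0$,
\[
\lim_{\lambda\to0}\,\sup_{t\le T}\bigl\{\|\gamma_t^\lambda-\rho_t\|_\TV+W_2(\gamma_t^\lambda,\rho_t)\bigr\}=0.
\]
Moreover, $F_\lambda(\gamma_t^\lambda)$ and $\KL(\gamma_t^\lambda\mid\nu)$ both converge to $\KL(\rho_t\mid\nu)$ for every $t\ge0$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$.
The divergence $\KL(\mu_0\mid\nu)$ is the supremum of $\int\psi\d\mu_0-\int(e^\psi-1)\d\nu$ over $\psi\in C_0(\R^d)$ \cite[Lemma~6]{SNRS}.
By density, some $\psi\in C_c^\infty(\R^d)$ satisfies
\[
\KL(\mu_0\mid e^\psi\nu)=\KL(\mu_0\mid\nu)-\int\psi\d\mu_0+\int(e^\psi-1)\d\nu\le\delta.
\]
We apply Proposition~\ref{prop:stab} to the regular solution $\rho_t^\delta\coloneqq(e^{tL}e^\psi)\nu$.
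The quantities $q,\xi,\E,\Y$ now refer to $\rho^\delta$.
Since $Y_0\le2\delta$,
\begin{equation}\label{eq:delta}
\limsup_{\lambda\to0}\,\sup_{t\le T}\Bigl\{\Y(t)+\int_0^t\!\!\int|\xi_s|^2\d\gamma_s^\lambda\d s\Bigr\}\le C_T\delta,
\end{equation}
where $C_T\coloneqq4e^{(2C_0+1)T}$ is independent of $\delta$.

\emph{Total variation.}
By \eqref{eq:hellinger} and the Cauchy--Schwarz inequality, $\|\mu-\eta\|_\TV\le2\sqrt{\KL(\mu\mid\eta)}+\KL(\mu\mid\eta)$ whenever $\mu$ is a probability measure.
By contractivity, $\|\rho_t-\rho_t^\delta\|_\TV\le3\sqrt\delta$.
Together with \eqref{eq:delta}, we get
\[
\limsup_{\lambda\to0}\,\sup_{t\le T}\|\gamma_t^\lambda-\rho_t\|_\TV\le2\sqrt{C_T\delta}+C_T\delta+3\sqrt\delta.
\]
Now let $\delta\to0$.

\emph{Wasserstein distance.}
With $c_\delta\coloneqq T\sup_{t\le T}\|\nabla q_t\|_\infty$, we have $|X_t(x)|\le|x|+c_\delta+\int_0^T|\xi_s(X_s(x))|\d s$.
For $\ell>0$, \eqref{eq:delta} therefore gives
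\[
\limsup_{\lambda\to0}\,\sup_{t\le T}\int(|x|-\ell)_+^2\d\gamma_t^\lambda\le2\int(|x|+c_\delta-\ell)_+^2\d\mu_0+2TC_T\delta.
\]
Let $\ell\to\infty$ and then $\delta\to0$.
For any $\lambda_n\to0$ and $t_n\to t$ in $[0,T]$, it follows that the measures $\gamma_{t_n}^{\lambda_n}$ have uniformly integrable second moments.
They converge weakly to $\rho_t$ by the previous step, and hence in $W_2$ \cite[Prop.~7.1.5]{AGS}.
Since $\rho$ is continuous, the convergence is uniform on $[0,T]$.

\emph{Energies.}
Since $z=q$, we have
\[
F_\lambda(\gamma_t^\lambda)+\KL(\gamma_t^\lambda\mid\nu)=\E(t)+\KL(\gamma_t^\lambda\mid\rho_t^\delta)+2\Bigl(\int q_t\d\gamma_t^\lambda-\int(e^{q_t}-1)\d\nu\Bigr).
\]
By \eqref{eq:EB} and \eqref{eq:error}, the first two terms on the right sum to at most $\frac32\Y(t)+C\varepsilon_\lambda$.
The limit of the bracket is at most $\KL(\rho_t\mid\nu)$ by the variational formula.
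Using \eqref{eq:delta} and letting $\delta\to0$, the upper limit of the left-hand side is at most $2\KL(\rho_t\mid\nu)$.
By Proposition~\ref{prop:known}~iii), each of its two summands has lower limit at least $\KL(\rho_t\mid\nu)$.
So both converge.
\end{proof}

In MMD, the restriction to bounded time intervals can be dropped.
No Poincar\'e or logarithmic Sobolev inequality is needed.

\begin{corollary}[Uniformity in time]\label{cor:uniform}
In the setting of Theorem~\ref{thm:regular} or Theorem~\ref{thm:KL},
\[
\lim_{\lambda\to0}\,\sup_{t\ge0}d_K(\gamma_t^\lambda,\rho_t)=0\qquad\text{and}\qquad\lim_{\lambda\to0}\,\lim_{t\to\infty}F_\lambda(\gamma_t^\lambda)=0.
\]
\end{corollary}

\begin{proof}
We first show that $F(\rho_t)\to0$.
A regular solution with mass $c$ satisfies
\[
\frac{\d}{\d t}\|u_t-c\|_{L^2(\nu)}^2=-2\int P'(u_t)|\nabla u_t|^2\d\nu.
\]
Hence $\nabla u_{t_n}\to0$ in $L^2(\nu)$ along some $t_n\to\infty$.
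By Rellich's theorem on balls and the boundedness of $u$, a subsequence converges in $L^2(\nu)$ to a constant, which must be $c$.
By monotonicity, $u_t\to c$ in $L^2(\nu)$.
For $c=1$, this gives $F(\rho_t)\to0$.
In the KL case, density and contractivity imply $e^{tL}h\to\int h\d\nu$ in $L^1(\nu)$ for every non-negative $h\in L^1(\nu)$.
We apply this to $m_0$ and $f(m_0)$.
Since $0\le f(e^{tL}m_0)\le e^{tL}f(m_0)$, Vitali's theorem gives $F(\rho_t)\to0$ here as well.

For $t\ge T$, we have $F_\lambda(\gamma_t^\lambda)\le F_\lambda(\gamma_T^\lambda)$, and the right-hand side tends to $F(\rho_T)$.
This proves the second claim.
For every $\delta>0$, there is $C_\delta\ge1/f'_\infty$ with $|r-1|\le\delta+C_\delta f(r)$ for all $r\ge0$.
So all $\mu\in\PP$ and $\lambda\le1$ satisfy
\[
d_K(\mu,\nu)\le d_K(\mu,\sigma_\mu)+\sqrt{\phi(0)}\,\|\sigma_\mu-\nu\|_\TV\le\sqrt{2F_\lambda(\mu)}+\sqrt{\phi(0)}\bigl(\delta+C_\delta F_\lambda(\mu)\bigr).
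\]
Choosing first $T$ large and then $\lambda$ small makes $d_K(\gamma_t^\lambda,\nu)$ and $d_K(\rho_t,\nu)$ arbitrarily small for all $t\ge T$.
On $[0,T]$, use $d_K\le\sqrt\Lambda W_2$.
\end{proof}

\section{Flows Starting from Empirical Measures}\label{sec:particles}

If the initial measure is empirical, then so is $\gamma_t=(X_t)_\#\gamma_0$, and $\gamma$ is the particle flow of \cite[Prop.~22]{SNRS}.
For general kernels, consistency follows when $\lambda$ decreases slowly enough.

\begin{corollary}\label{cor:particles}
In the setting of Theorem~\ref{thm:regular} or Theorem~\ref{thm:KL}, let $\lambda_N\to0$, and let $\gamma^N$ be the gradient flow of $F_{\lambda_N}$ starting in an empirical measure $\mu_{0,N}$.
If $e^{M_{\lambda_N}T}W_2(\mu_{0,N},\mu_0)\to0$, then $\sup_{t\le T}W_2(\gamma_t^N,\rho_t)\to0$.
For $\phi\in C^2([0,\infty))$, it suffices that $\lambda_N\log(1/W_2(\mu_{0,N},\mu_0))\to\infty$.
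\end{corollary}

\begin{proof}
Compare $\gamma^N$ with the flow of $F_{\lambda_N}$ starting in $\mu_0$ by Corollary~\ref{cor:flow}, and use the triangle inequality.
The last claim follows from Theorem~\ref{thm:convex}~iii).
\end{proof}

For Mat\'ern kernels, a commutator estimate is available.
The entropy is then not needed, and polynomially many particles suffice.

\begin{theorem}\label{thm:matern}
Let $K$ be a Mat\'ern kernel of order $\beta>d/2+1$, and let Assumptions~\ref{as:V} and \ref{as:f} hold.
Let $\rho$ be a regular solution of mass one and $T>0$.
There is $C$ such that, for all $\lambda>0$, every gradient flow $\gamma$ of $F_\lambda$ satisfies
\[
\sup_{t\le T}W_2(\gamma_t,\rho_t)^2\le C\Bigl(W_2(\gamma_0,\rho_0)^2+\frac{d_K(\gamma_0,\rho_0)^2}\lambda+\lambda\Bigr).
\]
In particular, if $\gamma_0$ is the empirical measure of $N$ independent samples of $\rho_0$ and $\lambda=N^{-1/2}$, then
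\[
\mathbb E\sup_{t\le T}W_2(\gamma_t,\rho_t)^2\le C\bigl(\mathbb E\,W_2(\gamma_0,\rho_0)^2+N^{-1/2}\bigr).
\]
\end{theorem}

\begin{proof}
Up to a dilation and a constant factor, $\|h\|_\HK=\|J^\beta h\|_{L^2}$ with $J\coloneqq(1-\Delta)^{1/2}$.
Since $\hat\zeta$ is bounded and $|\omega|^2\hat\Phi$ is integrable, we have $p\in H^{\beta+1}$.
The Kato--Ponce inequality \cite{KP} states that
\[
\|J^\beta(gh)-gJ^\beta h\|_{L^2}\le C\bigl(\|\nabla g\|_\infty\|J^{\beta-1}h\|_{L^2}+\|J^\beta g\|_{L^2}\|h\|_\infty\bigr).
\]
We apply it with $g=\partial_jq$ and $h=\partial_jp$, and use $\|\nabla p\|_\infty\le C\|p\|_\HK$.
Since $\int(\nabla q\cdot\nabla J^\beta p)J^\beta p\d x=-\frac12\int\Delta q\,(J^\beta p)^2\d x$, we obtain
\[
\Bigl|\int\nabla q\cdot\nabla p\d\zeta\Bigr|=\lambda\bigl|\langle\nabla q\cdot\nabla p,p\rangle_\HK\bigr|\le C\lambda\|p\|_\HK^2\le C\B.
\]
For $\psi\in\Sw$, we have $|\int\psi\d\zeta|\le\lambda\|\psi\|_\HK^2+\frac12\B$.
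Hence Lemma~\ref{lem:dE} and \eqref{eq:EB} give
\[
\frac{\d}{\d t}\E\le-\int|\xi|^2\d\gamma+C(\B+\lambda),\qquad\E\ge\frac12\B-C\lambda,
\]
with constants independent of $\gamma_0$.
Choosing $\sigma=\rho_0$ in \eqref{eq:F} shows that
\[
\E(0)\le\frac{d_K(\gamma_0,\rho_0)^2}{2\lambda}-\int q_0\d(\gamma_0-\rho_0)\le\frac{d_K(\gamma_0,\rho_0)^2}\lambda+\frac\lambda2\|q_0\|_\HK^2.
\]
By Gronwall's lemma, $\int_0^T\!\int|\xi_t|^2\d\gamma_t\d t\le C(d_K(\gamma_0,\rho_0)^2/\lambda+\lambda)$.
The first claim follows from \eqref{eq:W2}.
For the second, use $\mathbb E\,d_K(\gamma_0,\rho_0)^2\le\phi(0)/N$.
\end{proof}

\begin{remark}[Bounded initial energy is not sufficient]
The condition $\sup_NF_{\lambda_N}(\mu_{0,N})<\infty$ considered in \cite[Rem.~23]{SNRS} does not imply consistency on its own.
Let $c\coloneqq f(0)+f'_\infty<\infty$, as for the Jensen--Shannon entropy.
On configurations of $N$ particles, $F_\lambda$ increases to the constant $c$, locally uniformly on $\R^{dN}$ by Dini's theorem.
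By \eqref{eq:energy}, the particles satisfy
\[
\frac1N\sum_{i=1}^N\int_0^T|\dot x_i|^2\d t\le c-F_\lambda(\gamma_T)\le c.
\]
For fixed $N$, they therefore stay in a compact set independent of $\lambda$, and so the left-hand side tends to zero as $\lambda\to0$.
If $\mu_{0,N}\to\mu_0$ and $\lambda_N\to0$ fast enough, the particle flows thus converge to the constant curve $\mu_0$, although their energies are at most $c$.
\end{remark}

\section{Conclusions and Limitations}\label{sec:conclusion}

We have identified the optimal convexity modulus of MMD-regularized $f$-divergences and, for $d\ge2$, the radial kernels for which it is finite.
The modulus has dimension-free bounds, but it is not bounded uniformly in $\lambda$ when the target is atomless or the recession constant is infinite.
The gradient flows still converge as $\lambda\to0$, because the modulated energy and the relative entropy together satisfy a stability inequality with constants independent of $\lambda$.

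Arbitrary initial measures of finite divergence are covered only for the KL divergence.
For other entropy functions, Theorem~\ref{thm:regular} needs a smooth positive density ratio that tends rapidly to one, which excludes solutions with free boundaries.
Our convergence results also use the exact target rather than samples from it.
We do not claim that the rates are optimal.
In particular, for Gaussian and inverse multiquadric kernels, Corollary~\ref{cor:particles} requires a number of particles that is at least exponential in $1/\lambda$.
Finally, Theorem~\ref{thm:convex}~ii) does not rule out gradient flows for the Laplace kernel, but it shows that in dimension $d\ge2$ they cannot be obtained from global semiconvexity.

\appendix
\section{Regular Solutions of the Limit Equation}\label{app}

We derive Lemma~\ref{lem:regular} from the classical theory of uniformly parabolic equations.
The only point that needs care is the linear growth of $\nabla V$.
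We write $\langle x\rangle\coloneqq(1+|x|^2)^{1/2}$, and $B_n$ denotes the centered ball of radius $n$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The function $P$ is smooth on $(0,\infty)$ with $P'>0$ and $P(1)=0$.
For $w\coloneqq P(u)$, equation \eqref{eq:limit} reads
\begin{equation}\label{eq:w}
\partial_tw=c(w)Lw,\qquad w_0\coloneqq P(u_0)\in\Sw,
\end{equation}
where $c\coloneqq P'\circ P^{-1}$ on $W\coloneqq P([u_-,u_+])\ni0$.
Extend $c$ to a smooth positive function on $\R$ that is constant outside a compact set.
Choose $\chi\in C_c^\infty(B_1;[0,1])$ with $\chi=1$ near the origin.
On $B_n$, equation \eqref{eq:w} is uniformly parabolic with smooth bounded coefficients.
By \cite[Ch.~V, Thm.~6.1]{LSU}, it has a global classical solution $w_n$ with zero boundary values and initial value $\chi(\cdot/n)w_0$.
The maximum principle shows that $w_n$ takes values in $W$.

Since $|\nabla V|\le C\langle x\rangle$, we have $L\langle x\rangle^{-j}\le C_j\langle x\rangle^{-j}$ for every $j\in\N$.
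The comparison principle for the linear operator $\partial_t-c(w_n)L$ gives, uniformly in $n$,
\begin{equation}\label{eq:decay}
|w_n(t,x)|\le C_{j,T}\langle x\rangle^{-j},\qquad t\le T.
\end{equation}

Fix $x_0\in\R^d$, $n\ge|x_0|+2$ and $\ell\coloneqq\langle x_0\rangle^{-1}$.
On $[0,\infty)\times B_1$, the function $\tilde w(s,y)\coloneqq w_n(\ell^2s,x_0+\ell y)$ solves
\[
\partial_s\tilde w=c(\tilde w)\bigl(\Delta\tilde w-\ell\nabla V(x_0+\ell y)\cdot\nabla\tilde w\bigr).
\]
The drift and the initial value are bounded in every $C^j(B_1)$, uniformly in $x_0$ and $n$.
On time intervals of unit length, we apply the local H\"older estimate for bounded solutions \cite[Ch.~V, \S1]{LSU}, and then the local Schauder estimates \cite[Ch.~IV, \S10]{LSU} repeatedly.
Both hold up to $s=0$ for smooth initial values.
They bound every derivative of $\tilde w$ at $y=0$, uniformly in $s\ge0$, $x_0$ and $n$.
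Scaling back gives
\begin{equation}\label{eq:growth}
|\nabla^jw_n(t,x_0)|\le C_j\langle x_0\rangle^j.
\end{equation}

By the Arzel\`a--Ascoli theorem, a subsequence converges locally with all derivatives to a solution $w$ of \eqref{eq:w} on $[0,\infty)\times\R^d$.
It takes values in $W$ and satisfies \eqref{eq:decay} and \eqref{eq:growth}.
On unit balls $B$, we have the interpolation inequality $\|\nabla^jw\|_{L^\infty(B)}^2\le C\|w\|_{L^\infty(B)}\|w\|_{C^{2j}(B)}$.
Hence $\{w_t:t\le T\}$ is bounded in $\Sw$.
By \eqref{eq:w}, the same holds for $\partial_tw$ and $\partial_t^2w$, so $w\in C^1([0,\infty);\Sw)$.
Then $u\coloneqq P^{-1}(w)$ has the required properties.
\end{proof}

\end{document}
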